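# One-shot learning among many independent factors: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Dicker and Foster showed that two labeled examples suffice for weakly consistent prediction when each has a context of dimension $d\to\infty$ driven by one latent factor. We determine how many irrelevant factors can be added before this phenomenon disappears. In our model the outcome depends on one of $k$ factors, and all loadings are independent. The relevant loadings have a fixed sub-Gaussian, non-Gaussian law. The other loading laws are unknown, centered, and of variance at most one. With two noiseless labels, the minimax risk jumps from zero to the risk of ignoring the data at

$$k\sim\tfrac12(\log d/\log\log d)^2 .$$

We find the corresponding threshold for every fixed number $N\ge2$ of training contexts, only two of which need labels, and the order of label noise that can be tolerated. Principal component regression already fails at $k=N+1$. For bounded relevant loadings, the best linear rules remain weakly consistent up to $k=(\log d)^{N-1+o(1)}$, while unrestricted rules reach $(\log d)^{N+o(1)}$.

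## 1 Introduction

In one-shot learning, rich context must make up for a shortage of examples. Dicker and Foster [1] made this idea precise in a model where a single latent factor links an outcome to a $d$-dimensional context. They proved that a bias-corrected form of principal component regression (PCR) is weakly consistent with $n=2$ examples, as $d\to\infty$ and the label noise vanishes. They proposed measuring difficulty by feature complexity, the size of $d$ needed for a given risk. They also asked about several factors, non-normal distributions and unlabeled data.

In this article we study how far the $n=2$ phenomenon extends when most of the context is irrelevant. The context contains $k$ factors, each possibly as strong as the one that determines the outcome. One might expect to need about $k$ examples. We show that two suffice for every fixed $k$, provided that the loadings are independent and the relevant ones are sub-Gaussian but not Gaussian. The cost is paid in features. With two noiseless labels the feature complexity is $k^{(1+o(1))\sqrt{k/2}}$, and with a smaller exponent no method asymptotically improves on predicting zero. We also construct a linear rule that cancels the irrelevant factors without estimating their loading vectors. A second lower bound shows that linearity costs one training context, as measured by the power of $\log d$.

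PCR and minimum-norm interpolation in multi-factor models are analyzed in [2, 3], and a corrected PCR in [4]. These predictors have coefficients in the span of the observed contexts, which is a decisive restriction here (Section 3).

Our approach treats the $d$ features as samples from a low-dimensional, overcomplete independent component analysis (ICA) model. Identifiability in ICA is well understood [5–7]. Derivatives of the log characteristic function are used for estimation in [8, 9]. Searching the range of a flattened tensor for rank-one tensors is also an established method, e.g. [10].

The closest lower bounds that we know are [11, 12]. Anderson et al. [11] find Gaussian mixtures, centered on subsets of $k^2$ random points in $\mathbb R^p$, at distance $\exp\{-C(k/\log k)^{1/p}\}$. They transfer this to ICA using Poisson sources. Xiao et al. [12] obtain an exact exponent for equally spaced directions in the plane with a common source law. Our directions are random and our nuisance laws are arbitrary, and we determine the exponent, including its leading constant, from both sides. Our lower bound uses infinitely divisible sources, as in [11], and duality between moment matching and polynomial approximation, as in [13].

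## 2 Statistical setting

We observe contexts $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ and the first $n\le N$ outcomes $\mathbf y=(y_1,\dots,y_n)^T$, where

$$
y_i=\theta h_{i1}+\xi_i,\qquad \mathbf x_i=\sum_{l=1}^k h_{il}\mathbf a_l+\boldsymbol\epsilon_i. \tag{1}
$$

The scores are $h_{il}\sim N(0,1)$, and the noise terms are $\xi_i\sim N(0,\sigma^2)$ and $\boldsymbol\epsilon_i\sim N(0,\tau^2I)$. The unobserved loading vector $\mathbf a_l\in\mathbb R^d$ has iid entries with law $\mu_l$. All of these variables are independent. The pair $(y_{new},\mathbf x_{new})$ has the same loadings, with fresh scores and noise. Throughout, we assume:

- $\mu_1=\mu$ is a fixed sub-Gaussian, non-Gaussian law with mean $0$ and variance $1$, such as a random sign.
- $\mu_2,\dots,\mu_k$ are *admissible*, meaning that they have mean $0$ and variance at most $1$.

This is the multi-factor model suggested in [1, Section 8], specialized to one relevant factor and given random loadings. Since $\|\mathbf a_1\|^2\approx d$, the signal has the same scale as in [1].

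The unknown parameter is $V=(\theta,\mu_2,\dots,\mu_k)$, with $\theta\in[1/2,1]$. A rule $\hat y$ is any function of the training data and $\mathbf x_{new}$. Put

$$R_V(\hat y)=E_V(\hat y-y_{new})^2,\qquad R^*=\inf_{\hat y}\sup_VR_V(\hat y).$$

The rule $\hat y=0$ shows that $R^*\le1+\sigma^2$. We call $\hat y$ *weakly consistent* if $\sup_VP_V(|\hat y-y_{new}|>\eta)\to0$ for every $\eta>0$. Limits are taken as $d\to\infty$, with $n,N,\mu$ and $\tau>0$ fixed. Both $k$ and $\sigma$ may depend on $d$. Zero loadings are admissible, so increasing $k$ can only make the problem harder. For $N\ge2$, define

$$
L=\frac{\log d}{\log\log d},\qquad k^*=\frac1{N!}\left(\frac{L}{N-1}\right)^N .
$$

## 3 Principal component regression

A rule is *linear* if $\hat y=\mathbf x_{new}^T\hat{\boldsymbol\beta}$, where $\hat{\boldsymbol\beta}$ is any function of the training data. Let $S=(\mathbf a_1\cdots\mathbf a_k)$. Given $S$ and the training data, the error of a linear rule is normal with mean zero and variance $\sigma^2+\ell$, where

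$$\ell=\|S^T\hat{\boldsymbol\beta}-\theta\mathbf e_1\|^2+\tau^2\|\hat{\boldsymbol\beta}\|^2. \tag{2}$$

PCR, bias-corrected PCR and ridge regression all choose $\hat{\boldsymbol\beta}$ in the span of the contexts.

**Proposition 1.** *If $\mu_l=\mu$ for all $l$ and $\hat{\boldsymbol\beta}\in\mathrm{span}(\mathbf x_1,\dots,\mathbf x_N)$, then $R_V(\hat y)\ge\theta^2(1-N/k)$ for every $d$.*

*Proof.* Let $\Pi$ project onto the span of $S^T\mathbf x_1,\dots,S^T\mathbf x_N$. Then $\ell\ge\theta^2(1-\Pi_{11})$. The factors enter the contexts exchangeably, so $E\Pi_{11}=E\,\mathrm{tr}(\Pi)/k\le N/k$. $\square$

## 4 Weak consistency with many factors

Let $p=N+1$, and let $\mathbf z_j\in\mathbb R^p$ collect the $j$-th coordinates of $\mathbf x_1,\dots,\mathbf x_N,\mathbf x_{new}$. Let $\mathbf h_l\in\mathbb R^p$ collect the corresponding scores of factor $l$, and put $\omega_l=\mathbf h_l/\|\mathbf h_l\|$. Given the scores, the $\mathbf z_j$ are iid copies of

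$$\mathbf z=\sum_{l=1}^k a_l\mathbf h_l+N(0,\tau^2I),\qquad a_l\sim\mu_l \text{ independent}. \tag{3}$$

For $v\in\mathbb R^p$, we write $v^\circ$ for its first $n$ coordinates.

### 4.1 Heuristic analysis for $n=2$

Take $n=N=2$ and $\sigma=0$. Suppose that we can find a list of factor directions in $\mathbb R^3$ that contains $\omega_1$. The labels single out $\omega_1$, because only $\omega_1^\circ$ is parallel to $\mathbf y$. Its last coordinate then determines $y_{new}$.

The cumulant tensor of (3) of order $s\ge3$, when it exists, is $\sum_l\kappa_s(\mu_l)\mathbf h_l^{\otimes s}$. It lies in a space of dimension about $s^2/2$. Below order $r=\sqrt{2k}$, the nuisance tensors span this space, so their unknown cumulants can hide the relevant factor. At order $r$, up to factors $C^r$, the signal is $r!$ and the sampling error is $(r!\,k^r/d)^{1/2}$. This suggests that we need $\log d\approx r\log r$, or $k\approx L^2/2$.

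Reaching this constant requires some care. A square flattening of one tensor needs order $2r$. We instead combine many orders just above $r$. We also replace cumulants by a polynomial fit, since the nuisance laws need not have third moments.

### 4.2 A weakly consistent rule

Let $\mathrm{Sym}_s$ be the space of symmetric $s$-tensors on $\mathbb R^p$, with the Frobenius norm. Fix $\varepsilon\in(0,1)$ and choose $\zeta>0$ with $(1+2\zeta)(1-\varepsilon)^{1/N}<1$. Set

$$
\bar k=\lfloor(1-\varepsilon)k^*\rfloor,\quad r=(N!\,\bar k)^{1/N},\quad m=\lceil(1+\zeta)r\rceil,\quad q=\lceil\zeta r\rceil,
$$
$$
Q=2(m+q),\quad R=\sqrt{r/\bar k},\quad \lambda=\exp\big(L\sqrt{\log\log d}\big).
$$

**Step 1.** Let $\hat\varphi$ be the empirical characteristic function of the $\mathbf z_j$. Let $\tilde\varphi=\hat\varphi$ where $|\hat\varphi|\ge e^{-3pQ}/2$, and $\tilde\varphi=1$ elsewhere. Fit a polynomial of degree at most $Q$ to each coordinate of
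$$\hat\Gamma(t)=\mathrm{Re}\,(\nabla\hat\varphi/\tilde\varphi)(Rt)$$
by least squares over the unit ball. The degree $s-1$ part of the fit is an $s$-tensor. Symmetrize it and multiply by $R^{1-s}$ to obtain $\hat T_s$.

**Step 2.** For $w=(w_0,\dots,w_q)$ with $w_j\in\mathrm{Sym}_j$, let
$$\hat Mw=\sum_{j=0}^q\hat T_{m+j}[w_j]\in\mathrm{Sym}_m,$$
where brackets denote contraction. Call a unit vector $\omega$ a *candidate* if $\|\hat Mw-\omega^{\otimes m}\|\le1/\lambda$ for some *witness* $w$ with $\|w\|\le\lambda$.

**Step 3.** Choose a candidate $\hat\omega$ minimizing the angle between the lines spanned by $\hat\omega^\circ$ and $\mathbf y$. Put $\vartheta=\mathbf y^T\hat\omega^\circ/\|\hat\omega^\circ\|^2$ and predict $\hat y=\vartheta\hat\omega_p$, where $\hat\omega_p$ is the last coordinate. Predict $0$ if this is undefined.

The rule uses no knowledge of $k,\theta,\sigma,\tau$ or any loading law.

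**Theorem 1.** *Suppose that $N\ge n\ge2$, $k\le(1-\varepsilon)k^*$ and $k\sigma^{n-1}\to0$. Then $\hat y$ is weakly consistent, and $R^*\to0$.*

The proofs of this and the remaining results are in the Supplementary Material.

## 5 Lower bounds and feature complexity

The constant in $k^*$ cannot be improved, and prediction fails completely beyond it.

**Theorem 2.** *Suppose that $N\ge2$ and $k\ge(1+\varepsilon)k^*$ for a fixed $\varepsilon>0$. Then $R^*=1+\sigma^2-o(1)$. This holds even if $n=N$ and $\sigma=0$.*

The conditions on the labels in Theorem 1 are also necessary.

**Proposition 2.** *No rule is weakly consistent if $n\ge2$ and $\limsup k\sigma^{n-1}>0$, or if $n=1$ and $k\ge2$.*

Thus, once two labels are available, an unlabeled context raises the threshold $k^*$ as much as a labeled one. Further labels increase the tolerance for label noise. Since $R^*$ is nonincreasing in $d$, inverting $k^*$ gives the feature complexity.

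**Corollary 1.** *Let $N\ge n\ge2$, $\sigma=0$ and $0<\eta<1$. The least $d$ for which $R^*\le\eta$ satisfies, as $k\to\infty$,*
$$\log d=(1+o(1))\Big(1-\frac1N\Big)(N!\,k)^{1/N}\log k .$$
*For $n=N=2$, this is $d=k^{(1+o(1))\sqrt{k/2}}$.*

## 6 Linear prediction rules

The rules in [1] are linear, whereas the rule in Section 4 uses $\mathbf x_{new}$ as an additional context. By (2), a successful linear rule must be nearly orthogonal to $k-1$ unobserved loading vectors, given only $N$ noisy combinations of the loadings. This is possible well beyond the limit in Proposition 1.

**Theorem 3.** *Let $N\ge n\ge2$. There are constants $c_1,C_1>0$, depending only on $N$ and $\mu$, with the following properties.*

(a) *If $k\le c_1L^{N-1}$ and $k\sigma^{n-1}\to0$, then some linear rule is weakly consistent.*

(b) *Suppose that $\mu$ has bounded support. No linear rule is weakly consistent if $N\ge3$ and $k\ge C_1L^{N-1}$, or if $N=2$ and $k\ge C_1\log d$.*

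For example, take random-sign relevant loadings, $n=N=2$, $\sigma=0$ and $k\approx(\log d)^{3/2}$. Given $S$, the data are jointly normal and the optimal predictor is linear. Nevertheless, no linear rule is weakly consistent, while the minimax risk tends to zero.

## 7 Discussion

In the independent-loading model (1), two examples withstand a number of irrelevant factors that grows with the context, and Theorems 1 and 2 locate that number to first order. These results describe information limits. The required $d$ is very large, and we do not propose the rules for practical use.

Several questions remain. For linear rules we have not determined the constant when $N\ge3$, and our bounds differ by a factor $\log\log d$ when $N=2$. Theorem 3(a) gives weak consistency only. Both Theorem 2 and Theorem 3(b) use the fact that the nuisance laws are unknown, so known laws might permit more factors.

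## References

[1] L. H. Dicker and D. P. Foster. One-shot learning and big data with $n=2$. *NIPS*, 2013.

[2] X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Prediction in latent factor regression: adaptive PCR and beyond. arXiv:2007.10050.

[3] F. Bunea, S. Strimas-Mackey and M. Wegkamp. Interpolating predictors in high-dimensional factor regression. arXiv:2002.02525.

[4] P. Zhao. De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638.

[5] A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[6] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 2004.

[7] K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

[8] P. Comon and M. Rajih. Blind identification of under-determined mixtures based on the characteristic function. *Signal Processing*, 2006.

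[9] N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[10] J. Kileel and J. M. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007.

[11] J. Anderson, M. Belkin, N. Goyal, L. Rademacher and J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

[12] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun and Y. Bi. Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.

[13] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[14] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.

[15] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 1973.

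[16] P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, 1998.

# Supplementary Material

We identify $P\in\mathrm{Sym}_s$ with the form (homogeneous polynomial) $P(x)=\langle P,x^{\otimes s}\rangle$. Put $\nu=p-1$ and $D_s=\dim\mathrm{Sym}_s=\binom{s+\nu}{\nu}$. The lemmas hold for every fixed $p\ge2$, and we use them with $p=N+1$ and $p=N$. We write $\sin(v,v')$ for the sine of the angle between two lines, which is a metric on lines.

Integrals over the unit ball use the uniform probability measure. For a function $f$ on the ball, $\Pi_sf$ is the degree-$s$ part of its $L^2$ projection onto polynomials of degree at most $Q$.

Constants $c,C>0$ may change from line to line, but never depend on $d,k$ or $V$. "With high probability" (whp) means that, for each $\delta>0$, the constants can be chosen so that the probability is at least $1-\delta$ for all large $d$, uniformly in $V$.

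## Appendix A: Proof of Theorem 1

Let $k_0$ be the actual number of factors. Add factors with zero loadings, so that $k=\bar k$. We have $Q=O(L)$ and $\log(1/R)\sim\frac{N-1}{2}\log\log d$. Hence, for every fixed $C$,

$$
C^Q=o(\lambda),\qquad\lambda=d^{o(1)},\qquad R^{-(m+q)}=d^{(1+2\zeta)(1-\varepsilon)^{1/N}/2+o(1)} .
$$

Define $M$ like $\hat M$, using the tensors $T_s$ of Lemma A1 below. By that lemma and the choice of $\zeta$, whp $\|\hat M-M\|\le d^{-c}\le\lambda^{-2}$, and

$$
Mw=\sum_l\alpha_l(w)\,\omega_l^{\otimes m},\qquad\alpha_l(w)=\sum_{j=0}^qc_{l,m+j}\,w_j(\omega_l).
$$

We now find a witness for $\omega_1$. Let $\mathcal J$ be the set of $j\le q$ with $|b_{m+j}|\ge c^{m+j}$, as in Lemma A2. This set has bounded gaps, so
$$\sum_{j\in\mathcal J}D_j\ge cq^{N+1}>k.$$
Thus there is a unit vector $w$, supported on the blocks in $\mathcal J$, with $\alpha_l(w)=0$ for all $l\ge2$. We choose it as a function of $\mathbf h_2,\dots,\mathbf h_k$, so that it is independent of $\mathbf h_1$. By Lemma A1, whp

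$$
\alpha_1(w)=\|\mathbf h_1\|^mF(\mathbf h_1)+O(d^{-c}),\qquad F(x)=\sum_{j\in\mathcal J}b_{m+j}w_j(x).
$$

Some homogeneous part of $F$ has norm at least $C^{-r}$. Lemma D1(b,c) gives $\sup_{\|x\|\le1}|F(x)|\ge C^{-r}$. Since $\mathbf h_1$ has a bounded density and is independent of $F$, Lemma D1(a), applied on a large fixed ball, gives $|F(\mathbf h_1)|\ge C^{-r}$ whp.

Therefore $|\alpha_1(w)|\ge C^{-r}$ whp. The vector $w/\alpha_1(w)$ has norm at most $\lambda$, and $M$ maps it to $\omega_1^{\otimes m}$. Lemma A4 now gives $\vartheta\hat\omega-\theta\mathbf h_1\to0$ in probability. Since $\sigma\to0$, the last coordinate gives weak consistency.

Finally, clip $\hat y$ to $[-A,A]$. By weak consistency, the limit superior of its maximal risk is at most $E(|Z|-A)_+^2$, where $Z\sim N(0,1)$. Letting $A\to\infty$ gives $R^*\to0$. $\square$

We turn to the four lemmas. Let $\varphi_l$ be the characteristic function of $\mu_l$, and let $\gamma_l=\mathrm{Re}(\varphi_l'/\varphi_l)$. Near zero, write $\gamma_1(x)=\sum_sb_sx^{s-1}$. Let $\varphi$ be the characteristic function of (3), given the scores.

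**Lemma A1.** *Suppose that $k\to\infty$, $R=O(k^{-1/4})$ and $Q\ge\max(kR^2,\log k)$. Whp there are numbers $c_{l,s}$, depending only on $(\mathbf h_l,\mu_l)$ and zero for zero loadings, such that for all $3\le s\le Q$:*

(a) $R^{1-s}\,\Pi_{s-1}[\gamma_l(R\mathbf h_l^Tt)]=c_{l,s}\,\omega_l^{\otimes(s-1)}/\|\mathbf h_l\|$.

(b) $|c_{1,s}-b_s\|\mathbf h_1\|^s|\le C^QR^{Q-s}$.

(c) *The tensor $T_s=\sum_lc_{l,s}\omega_l^{\otimes s}$ satisfies $\|\hat T_s-T_s\|\le C^QR^{-s}d^{-1/2}$. Also, $\|(\varphi/\tilde\varphi)(R\,\cdot)-1\|_2\le C^Qd^{-1/2}$.*

*Proof.* Whp we have $R\max_l\|\mathbf h_l\|\le1$, $\sum_l\|\mathbf h_l\|^2\le2pk$ and $\|\mathbf h_1\|\le C$. For $|x|\le1$,
$$|\varphi_l(x)|\ge1-x^2/2\ge e^{-x^2},\qquad|\varphi_l'(x)/\varphi_l(x)|\le2.$$
Part (a) follows from Lemma D2. The function $\gamma_1(R\mathbf h_1^Tt)$ differs from its Taylor polynomial of degree $Q$ by at most $(CR)^{Q+1}$ on the unit ball. Lemma D2 then gives (b).

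For (c), note that $|\varphi(Rt)|\ge e^{-3pQ}$ on the unit ball, and that

$$\Gamma(t):=\mathrm{Re}(\nabla\varphi/\varphi)(Rt)=\sum_l\mathbf h_l\gamma_l(R\mathbf h_l^Tt)-\tau^2Rt .$$

Thus $T_s=R^{1-s}\Pi_{s-1}\Gamma$ for $s\ge3$. At each point $Rt$, given the scores, $E|\hat\varphi-\varphi|^2\le1/d$ and $E\|\nabla\hat\varphi-\nabla\varphi\|^2\le Ck/d$. By construction, $|\tilde\varphi|\ge e^{-3pQ}/2$ and $|\tilde\varphi-\varphi|\le4e^{3pQ}|\hat\varphi-\varphi|$. So both $\hat\Gamma-\Gamma$ and $(\varphi/\tilde\varphi)(R\,\cdot)-1$ have expected squared $L^2$ norm at most $C^Q/d$. Apply Markov's inequality and Lemma D2. $\square$

**Lemma A2.** *There are $c>0$ and $J_0$, depending on $\mu$, such that any $J_0$ consecutive, sufficiently large integers include an $s$ with $|b_s|\ge c^s$. Such an $s$ is even.*

*Proof.* Since $\mu$ is sub-Gaussian, $\varphi_1$ is entire of order at most two. If it had no zeros, Hadamard's factorization theorem would make $\mu$ Gaussian. Hence $\Phi(z)=\varphi_1(z)\varphi_1(-z)$ has zeros, and $\gamma_1=\Phi'/(2\Phi)$ extends to an odd meromorphic function with simple poles.

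Let $z_1,\dots,z_{J_0}$ be the poles of least modulus $\rho$, with residues $\varrho_j\neq0$. Then
$$b_s=-\sum_j\varrho_jz_j^{-s}+o(\rho^{-s}).$$
The Vandermonde matrix of the distinct unit complex numbers $\rho/z_j$ is invertible. Therefore the maximum of $|\sum_j\varrho_j(\rho/z_j)^s|$ over any $J_0$ consecutive values of $s$ is bounded below by a positive constant. Finally, $b_s=0$ for odd $s$ because $\gamma_1$ is odd. $\square$

The next lemma shows that interpolation at random points costs only an exponential factor, at nearly the smallest degree permitted by dimension counting.

**Lemma A3.** *Fix $\zeta>0$, let $k\to\infty$, and let $m\ge(1+\zeta)r$, where $r=(\nu!\,k)^{1/\nu}$. Whp, $\sin(\omega_l,\omega_{l'})\ge k^{-3}$ for all $l\ne l'$, and there are forms $\Lambda_l$ of degree $m-1$ with $\Lambda_l(\omega_{l'})=\mathbf 1\{l=l'\}$ and $\|\Lambda_l\|\le C^m$.*

*Proof.* Separation fails with probability $O(k^{2-3\nu})$.

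*Volumes.* For $A\subseteq\{1,\dots,k\}$ of size $a\ge1$, let $s=s(a)=\lceil(\nu!\,a)^{1/\nu}\rceil$, so that $D_s\ge a$. Let $\mathrm{vol}(A)$ be the volume spanned by the unit tensors $\omega_l^{\otimes s}$, $l\in A$. It is the product of the distances from each tensor to the span of its predecessors.

Each distance is at least $|P(\omega_l)|$, where $P$ is a unit form that vanishes at the preceding points and is chosen independently of $\omega_l$. Lemma D1(a,c) gives $\Pr(|P(\omega_l)|^{1/s}\le u)\le Cu$. Hence $E\,\mathrm{vol}(A)^{-1/(2s)}\le C_0^a$. By Markov's inequality and $\binom ka\le(ek/a)^a$,

$$\mathrm{vol}(A)\ge\Big(\frac a{Kk}\Big)^{2s(a)a}\quad\text{for every }A, \tag{4}$$

except with probability at most $\sum_{a\ge1}(eC_0/K)^a$. This is small for a large constant $K$.

*Partition.* Fix a small $\rho\in(0,1)$ and put $\eta(a)=(a/(Kk))^{2s(a)/\rho}$. Starting from $A$, repeatedly remove a tensor at distance less than $\eta(a)$ from the span of the other remaining tensors. After $j\ge1$ removals we know that $\mathrm{vol}(A)<\eta(a)^j$, so (4) forces $j<\rho a$. The surviving points have Lagrange forms of degree $s(a)$ and norm at most $1/\eta(a)$, among themselves.

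Apply this to the full set, then to the removed set, and so on. We obtain a partition into $O(\log k)$ groups $G_i$, extracted from sets of size $a_i\le\rho^{i-1}k$. Put $s_i=s(a_i)$ and $\eta_i=\eta(a_i)$. For small enough $\rho$,

$$
\sum_i(s_i+1)\le\frac r{1-\rho^{1/\nu}}+O(\log k)\le m-1,\qquad
\sum_i\log\frac1{\eta_i}\le Cr\sum_i\Big(\frac{a_i}k\Big)^{1/(2\nu)}\le Cr .
$$

*Interpolation.* Fix $l$. For $j\ne l$, choose $v_j\perp\omega_l$ with $v_j^T\omega_j=1$ and $\|v_j\|\le k^3$. Let $\Lambda_{ij}$, $j\in G_i$, be the Lagrange forms of $G_i$. The form

$$
P_i(x)=(\omega_l^Tx)^{s_i+1}-\sum_{j\in G_i\setminus\{l\}}(\omega_l^T\omega_j)^{s_i+1}(v_j^Tx)\Lambda_{ij}(x)
$$

equals $1$ at $\omega_l$ and vanishes at the other points of $G_i$. It is bounded by $2k^4/\eta_i$ on the sphere. Let $\Lambda_l$ be $\prod_iP_i$, multiplied by the power of $\omega_l^Tx$ that makes its degree $m-1$. Its supremum on the sphere is at most $\exp(Cr+C\log^2k)$. Lemma D1(c) completes the proof. $\square$

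**Lemma A4.** *Let $n\ge2$, and let $k$ and $m$ be as in Lemma A3, with $m=O(L)$. Suppose that $Mw=\sum_{l\le k_0}\alpha_l(w)\omega_l^{\otimes m}$, where $k_0\le k$ and $k_0\sigma^{n-1}\to0$. Suppose that whp $\|\hat M-M\|\le\lambda^{-2}$ and $Mw=\omega_1^{\otimes m}$ for some $\|w\|\le\lambda$. Let $\hat\omega$ be the candidate selected in Step 3, with witness $\hat w$. Then, in probability,*

$$
\vartheta\hat\omega-\theta\mathbf h_1\to0,\qquad\alpha_1(\hat w)(\hat\omega^T\omega_1)^m\to1,\qquad k^{10}\max_{l\ge2}|\alpha_l(\hat w)|\to0 .
$$

*Proof.* Whp $\omega_1$ is a candidate, and every candidate $\omega$ with witness $w$ satisfies
$$\Big\|\omega^{\otimes m}-\sum_l\alpha_l(w)\omega_l^{\otimes m}\Big\|\le2/\lambda.$$
Choose a unit vector $v\perp\omega$ with $v^T\omega_l=\sin(\omega,\omega_l)$. Pairing the difference above with the form $(v^Tx)\Lambda_l(x)$, and then with $\omega^{\otimes m}$, gives

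$$
|\alpha_l(w)|\sin(\omega,\omega_l)\le C^m/\lambda\le k^{-20},\qquad\Big|1-\sum_l\alpha_l(w)(\omega^T\omega_l)^m\Big|\le2/\lambda .
$$

Some $l\le k_0$ therefore has $|\alpha_l(w)|\ge1/(2k)$ and $\sin(\omega,\omega_l)\le2k^{-19}$. By separation, all other coefficients are $O(k^{-17})$. It follows that $\alpha_l(w)(\omega^T\omega_l)^m=1+o(1)$.

It remains to show that this index is $1$ for $\omega=\hat\omega$. Whp $\min_l\|\omega_l^\circ\|\ge1/k$, since the failure probability is $O(k^{1-n})$. Also, whp,
$$\sin(\hat\omega^\circ,\mathbf y)\le\sin(\omega_1^\circ,\mathbf y)\le C\sigma.$$
An index $l\ge2$ would thus satisfy $\sin(\omega_l^\circ,\omega_1^\circ)\le C(\sigma+k^{-18})$. These lines are independent and uniform in $\mathbb R^n$. A union bound gives probability at most $Ck_0(\sigma+k^{-18})^{n-1}\to0$. Hence $\sin(\hat\omega,\omega_1)\to0$. Since $\mathbf y-\theta\mathbf h_1^\circ\to0$, the first assertion follows as well. $\square$

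## Appendix B: Proofs of Theorem 2 and Proposition 2

**Proof of Theorem 2.** We may take $\theta=1$ and $k=\lceil(1+\varepsilon)k^*\rceil$. Choose $\varepsilon'>0$ with $(1+\varepsilon')^N<1+\varepsilon$, and put $r=\lceil(1+\varepsilon')L/(N-1)\rceil$. With $p=N+1$, we have $D_r\le(1-\zeta)(k-1)$ for some fixed $\zeta>0$. Moreover,

$$k^C(Cr/k)^r=d^{-1-\varepsilon'+o(1)}. \tag{5}$$

Fix $\delta>0$ and choose $K$ with $\Pr(\|\mathbf h_1\|>K)\le\delta$. Give the $k-1$ nuisance laws the prior of Lemma B1 below, and apply that lemma with $J=1$ and $\mathbf h=\mathbf h_1$.

The total variation distance between $d$-fold products is at most $\sqrt d$ times the Hellinger distance between their factors. By (5), the joint law of the scores, labels and contexts is therefore within $3\delta$, for large $d$, of the law obtained by deleting factor 1 from every context. Under the latter law, $Z=h_{new,1}$ is independent of all observations.

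Under the original law, let $\hat Z$ be the posterior mean of $Z$. The Bayes risk is $1+\sigma^2-E(\hat ZZ)$. Both $Z$ and $\hat Z$ have fourth moment at most $3$, so clipping them to $[-A,A]$ changes $E(\hat ZZ)$ by at most $C/A$, with $C$ absolute. The clipped product has mean zero under the law with factor 1 deleted. Thus
$$E(\hat ZZ)\le6A^2\delta+C/A.$$
Let $\delta\to0$ and then $A\to\infty$. $\square$

**Proof of Proposition 2.** If $\sigma\not\to0$, the noise $\xi_{new}$ prevents weak consistency. Otherwise, pass to a subsequence with $(k-1)\sigma^{n-1}\ge c$, reading $\sigma^0$ as $1$. Take every $\mu_l=\mu$, and let $\theta$ be uniform on $[1/2,1]$. Permute the factors at random, so that the relevant index $I$ is uniform. Reveal all scores and loadings to the learner.

The posterior probability that $I=l$ is proportional to $w_l$, the density of $\theta\mathbf h_l^\circ+\boldsymbol\xi$ at $\mathbf y$. Integrating over $\theta$ gives $w_l\le C\sigma^{1-n}/\|\mathbf h_l^\circ\|$. If $1\le\|\mathbf y\|\le2$, then $w_l\ge c\sigma^{1-n}$ whenever $\mathbf h_l^\circ$ is within $\sigma$ of the segment $\{\mathbf y/t:0.6\le t\le0.9\}$. This tube has Gaussian measure at least $c\sigma^{n-1}$. So, with probability bounded below, some $l\ne I$ has $w_l\ge cw_I$.

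Draw $(I',\theta')$ independently from the posterior. We have shown that $\Pr(I'\ne I)\ge c$. A weakly consistent rule would be close to both $\theta h_{new,I}$ and $\theta'h_{new,I'}$, so their difference would tend to zero in probability. This is impossible, because the new scores are iid $N(0,1)$ and independent of $(I,\theta,I',\theta')$. $\square$

The main lemma says that a group of nuisance factors can imitate copies of the relevant factor in any direction. The prior is chosen without reference to the scores. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Lemma B1.** *Fix $p\ge2$, $K\ge1$ and $\zeta,\delta\in(0,1)$. There is a constant $C$ such that the following holds for all large $k$ and all $r\ge2$ with $D_r\le(1-\zeta)k$.*

*There is a family of $k$-tuples of admissible laws, indexed by $u$, with a prior $\pi$. For a group of $k$ factors with these laws, let $W(u)=\sum_la_l\mathbf h_l$, with the scores held fixed. Outside a set of scores of probability at most $\delta$, for every $\|\mathbf h\|\le K$ and $1\le J\le k$, there is a coupling of $u\sim\pi$ and $u'\sim\pi$ such that, except with probability $CJ/\sqrt k$,*

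$$H^2\Big(W(u'),\ W(u)+\mathbf h\sum_{i=1}^Ja_i'\Big)\le k^C(Cr/k)^r .$$

*Here the $a_i'$ are independent variables with law $\mu$.*

*Proof. The prior.* Give $p$ of the factors, called the *smoothing factors*, the admissible density $(2/\pi)(1+x^2)^{-2}$.

For the remaining factors, let $B$ be a large constant and put $x_0=eBr$. Consider polynomials of degree at most $r$ bounded by $1$ on $[-x_0,x_0]$. By Lemma D1(b), their coefficient of $x^j$ is at most $1/(j!B^j)$ in absolute value. By the Hahn–Banach and Riesz theorems, there are signed measures $F_s$ on this interval, of total variation norm at most $1$, with

$$\int x^{j-2}\,dF_s=\mathbf 1\{j=s\}\,(s-2)!\,B^{s-2},\qquad2\le j,s\le r .$$

For $u_{ls}\in[-1,1]$, define the positive measure

$$\mathcal K_l=\tfrac12\delta_0+\sum_{s=2}^r2^{-s-1}\big(|F_s|+u_{ls}F_s\big).$$

Its mass is at most $1$. Let $\mu_l$ be the infinitely divisible law with log characteristic function $\int(e^{itx}-1-itx)x^{-2}\,d\mathcal K_l(x)$. It is centered, has cumulants $\kappa_s=\int x^{s-2}d\mathcal K_l$, and has a $N(0,1/2)$ component. In particular, it is admissible. Under the prior, the $u_{ls}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.

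*The coupling.* Call a non-smoothing factor *active* if $1/K'\le\|\mathbf h_l\|\le K'$. For a large constant $K'$, the following hold with probability at least $1-\delta$:

- At least $(1-\zeta/2)k$ factors are active, and $\sum_{\rm active}\mathbf h_l\mathbf h_l^T\succeq ckI$.
- The matrix of smoothing scores has an inverse of norm at most $C$.
- The active directions satisfy the conclusion of Lemma B2. That lemma applies because directions are independent of norms.

For $2\le s\le r$ we can then write $\mathbf h^{\otimes s}=\sum_{\rm active}g_{ls}\mathbf h_l^{\otimes s}$, where $\sum_lg_{ls}^2\le C^s/k$ and $C$ does not depend on $B$. Define $\Delta$, supported on the active factors, by

$$2^{-s-1}(s-2)!\,B^{s-2}\Delta_{ls}=J\kappa_s(\mu)g_{ls}. \tag{6}$$

Since $\log\varphi_1$ is analytic near zero, $|\kappa_s(\mu)|\le C^ss!$. For large $B$ it follows that
$$\|\Delta\|^2\le\frac{J^2}k\sum_{s\ge2}C^sB^{-2(s-2)}\le\frac{CJ^2}k.$$
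The square root of the one-dimensional prior density, extended by zero, has a derivative in $L^2(\mathbb R)$. Hence the prior and its translate by $\Delta$ are within $C\|\Delta\|$ in Hellinger distance, and so in total variation. We can therefore couple $u$ and $u'$ so that $u'=u+\Delta$, except with probability $CJ/\sqrt k$.

*Uniform closeness.* Suppose that $u'=u+\Delta$. Let $f_0$ be the density of the active part of $W(u')$. Let $f_1$ be the density of the active part of $W(u)$ plus $\mathbf h\sum_ia_i'$. By (6), their cumulants agree through order $r$.

For $s>r$ we have $x_0^s/s!\le(e^2B)^s$, so the order-$s$ term of either log characteristic function is at most $k(C\|t\|)^s$ in modulus. The Gaussian components bound both characteristic functions by $e^{-ck\|t\|^2}$. Therefore

$$|\hat f_0(t)-\hat f_1(t)|\le Ck\,e^{-ck\|t\|^2}(C\|t\|)^r .$$

For $\|t\|$ below a small constant, this follows by summing the series and using $|e^a-e^b|\le\max(|e^a|,|e^b|)|a-b|$. For the remaining $t$, it follows by enlarging $C$. Fourier inversion gives
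$$\|f_0-f_1\|_\infty\le Ck(Cr/k)^{r/2}.$$

Since $x_0=O(k)$, both moment generating functions are bounded by a constant on $\|t\|\le1/k$. Both laws thus put mass at most $Ce^{-cx/k}$ outside the ball of radius $x$. Let $w(x)=C(1+\|x\|)^{4p}$. Splitting integrals at radius $k^3$ gives

$$\int w\,|f_0-f_1|\le k^C(Cr/k)^{r/2},\qquad\int f_0/w\ge k^{-C}. \tag{7}$$

*Hellinger closeness.* Let $\psi$ be the density of the sum of the smoothing factors. The inequality $1+a^2\le2(1+(a-b)^2)(1+b^2)$ implies
$$\psi(z)/w(x)\le\psi(z-x)\le\psi(z)w(x).$$
Consequently,

$$H^2(f_0*\psi,f_1*\psi)\le\int\frac{\{(f_0-f_1)*\psi\}^2}{f_0*\psi}\le\frac{(\int w|f_0-f_1|)^2}{\int f_0/w}\le k^C(Cr/k)^r .$$

The remaining factors add the same independent noise on both sides, which cannot increase $H$. $\square$

**Lemma B2.** *Fix $\zeta>0$ and suppose that $D_r\le(1-\zeta)k$. For $k$ iid uniform directions $\omega_l$, with probability tending to one as $k\to\infty$, every unit vector $\omega$ and every $2\le s\le r$ admit a representation $\omega^{\otimes s}=\sum_lg_l\omega_l^{\otimes s}$ with $\sum_lg_l^2\le C^s/k$.*

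*Proof.* We use a sample compression argument (cf. [14]). Consider $a$ of the directions, where $D_s\le(1-\zeta)a$. Almost surely, each subset $A$ of size $D_s$ gives a basis of $\mathrm{Sym}_s$. Let $P_A(\omega)$ be the sum of the squared coordinates of $\omega^{\otimes s}$ in this basis. It is a form of degree $2s$. If $A$ has maximal volume, Cramer's rule gives $P_A\le D_s$ at all $a$ points.

Put $\rho=4^{-1/\zeta}$. For fixed $A$, consider the event that $\{P_A\le D_s\}$ has spherical measure below $\rho$ but contains all the other points. Its probability is at most $\rho^{\zeta a}=4^{-a}$. Taking a union over $A$ and using Lemma D1(a), we find that, except with probability $2^{-a}$, the maximal basis satisfies
$$\sup_{\|\omega\|=1}P_A(\omega)\le D_s(4p/\rho)^{2s}\le C^s.$$

For $s\ge\log k$, take $a=k$ and use $C^s\le(eC)^s/k$. For $s<\log k$, divide the directions into blocks of size $2D_s$ and apply the preceding bound with $\zeta=1/2$. The blocks succeed independently with probability at least $3/4$. By Hoeffding's inequality, with probability tending to one, at least half succeed for every such $s$. Averaging their representations gives $\sum_lg_l^2\le C^sD_s/k$, and $D_s\le p^s$. $\square$

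## Appendix C: Proof of Theorem 3

In this appendix $p=N$. The vectors $\mathbf z_j$ and $\mathbf h_l$ contain only the training coordinates.

**Part (a).** Add zero factors so that $k=\lfloor c_1L^{N-1}\rfloor$, and let $r=(\nu!\,k)^{1/\nu}$. By Lemma A2, we can choose $m\in[2r,3r]$ with $|b_{2m}|\ge c^m$. Put $Q=4m$ and $R=k^{-1/2}$. For small $c_1$, we have $R^{-2m}\le d^{1/4}$.

Run Step 1 on the first half of the features. Define candidates using the map $\hat Mw=\hat T_{2m}[w]$ on $\mathrm{Sym}_m$, so that $\alpha_l(w)=c_{l,2m}w(\omega_l)$. By Lemma A1, whp $\|\hat M-M\|\le\lambda^{-2}$ and $|c_{1,2m}|\ge C^{-m}$. The form $(\omega_1^Tx)\Lambda_1(x)/c_{1,2m}$ has norm at most $C^m\le\lambda$, and $M$ maps it to $\omega_1^{\otimes m}$. So Lemma A4 applies to the resulting $\hat\omega,\hat w$ and $\vartheta$.

Let $P(x)=\vartheta\hat w(x)(\hat\omega^Tx)^{m-1}$. Let $G$ be the function on the unit ball that represents the linear functional
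$$\int Gf=R^{1-2m}\langle P,\Pi_{2m-1}f\rangle,$$
and put
$$g(z)=\mathrm{Re}\int\frac{i\,G(t)\,e^{iRt^Tz}}{\tilde\varphi(Rt)}\,dt .$$
By Lemma D2, whp both $\|G\|_2$ and $\|g\|_\infty$ are at most $d^{1/4+o(1)}$. Set $\hat\beta_j=0$ on the first half of the features, and $\hat\beta_j=g(\mathbf z_j)/d_2$ on the remaining $d_2$ features.

Condition on the scores, the labels and the first half of the features. Independence in (3) gives
$$E(ia_le^{iRt^T\mathbf z})=\varphi(Rt)\,(\varphi_l'/\varphi_l)(R\mathbf h_l^Tt).$$
By Lemma A1(a,c) and the Cauchy–Schwarz inequality, whp

$$
E(\mathbf a_l^T\hat{\boldsymbol\beta})=\int G(t)\gamma_l(R\mathbf h_l^Tt)\,dt+O(d^{-1/5})
=\frac{\vartheta\,\alpha_l(\hat w)(\hat\omega^T\omega_l)^{m-1}}{\|\mathbf h_l\|}+O(d^{-1/5}).
$$

By Lemma A4, this tends to $\theta$ for $l=1$. Since $\min_l\|\mathbf h_l\|\ge1/k$ whp, the sum of its squares over $l\ge2$ tends to zero. Each conditional variance, and also $\|\hat{\boldsymbol\beta}\|^2$, is at most $\|g\|_\infty^2/d_2\le d^{-1/2+o(1)}$. As $k=d^{o(1)}$, the loss $\ell$ in (2) tends to zero in probability. This proves weak consistency.

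**Part (b).** Take $\theta=1$, and reduce $k$ to the ceiling of the stated bound. Form two disjoint nuisance groups $G_+$ and $G_-$, each of size $\lfloor(k-1)/2\rfloor$, and give any remaining nuisance factor zero loadings. Give the two groups independent priors from Lemma B1, with $\zeta=1/2$, $\delta=1/100$, and $K$ such that $\Pr(\|\mathbf h_1\|>K)\le1/100$.

Take $r=\lceil2L\rceil$ if $N\ge3$, and $r=\lceil2\log d\rceil$ if $N=2$. For large $C_1$, the lemma applies and its bound on $H^2$ is at most $d^{-2+o(1)}$. Let $J=\lfloor c\sqrt k\rfloor$, with $c$ small enough that the coupling fails with probability at most $1/100$.

Let $X$ be the $N\times d$ matrix of contexts, and let $W_\pm=\sum_{l\in G_\pm}\mathbf h_l\mathbf a_l^T$. Suppose that $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}(\mathbf y,X)$ gives a weakly consistent rule. Then $\ell\to0$ in probability. Moreover, $\|W_+\hat{\boldsymbol\beta}\|^2\le\ell\sum_l\|\mathbf h_l\|^2$. So, for some deterministic $\eta\to0$, with probability tending to one,

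$$|\mathbf a_1^T\hat{\boldsymbol\beta}-1|\le\eta,\qquad\|\hat{\boldsymbol\beta}\|\le\eta,\qquad\|W_+\hat{\boldsymbol\beta}\|\le\eta\sqrt k. \tag{8}$$

Now consider an auxiliary experiment in which $J\mathbf h_1\bar{\mathbf a}^T$ is added to $X$, where $\bar{\mathbf a}$ is the average of $J$ new independent copies of $\mathbf a_1$. By Lemma B1, either group can imitate this addition. Thus the original law of $(\mathbf y,X,\mathbf a_1,W_+)$ is within $1/10$ in total variation of the auxiliary laws of both

$$(\mathbf y,X,\mathbf a_1,W_++J\mathbf h_1\bar{\mathbf a}^T)\qquad\text{and}\qquad(\mathbf y,X,\mathbf a_1,W_+).$$

The first comparison uses $G_+$ for the imitation, and the second uses $G_-$. Transfer (8) to both and subtract. In the auxiliary experiment, with probability at least $4/5-o(1)$,

$$|\mathbf a_1^T\hat{\boldsymbol\beta}-1|\le\eta,\qquad\|\hat{\boldsymbol\beta}\|\le\eta,\qquad\|\mathbf h_1\|\,|\bar{\mathbf a}^T\hat{\boldsymbol\beta}|\le C\eta. \tag{9}$$

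In that experiment, condition on the scores, the loading laws and $(\mathbf y,X)$. The coordinates of $\mathbf a_1-\bar{\mathbf a}$ remain independent and bounded. They have mean zero, because $\mathbf a_1$ and its copies enter $X$ symmetrically. Hence $(\mathbf a_1-\bar{\mathbf a})^T\hat{\boldsymbol\beta}$ has conditional second moment at most $C\|\hat{\boldsymbol\beta}\|^2$. By Chebyshev's inequality, and because $\Pr(\|\mathbf h_1\|\le\sqrt\eta)\to0$, the event (9) has probability tending to zero. This is a contradiction. $\square$

## Appendix D: Additional lemmas

**Lemma D1.**

(a) *Let $P$ have degree at most $s$ on a ball in $\mathbb R^p$, and let $E$ occupy a fraction $\rho$ of the ball. Then $\sup|P|\le(4p/\rho)^s\sup_E|P|$. The same holds for forms on the unit sphere.*

(b) *If a univariate polynomial of degree at most $s$ is bounded by $1$ on $[-1,1]$, then its coefficient of $x^j$ has modulus at most $(es/j)^j\le e^s$, with the first bound read as $1$ for $j=0$.*

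(c) *For $P\in\mathrm{Sym}_s$, we have $\sup_{\|x\|=1}|P(x)|\le\|P\|\le(e\sqrt p)^s\sup_{\|x\|=1}|P(x)|$.*

*Proof.* The first statement of (a) is the Brudnyi–Ganzburg inequality [15]. The second follows by applying it to the cone over $E$. For (b), Bernstein's ellipse inequality gives $|P(z)|\le(|z|+\sqrt{1+|z|^2})^s\le e^{s|z|}$. Apply Cauchy's estimate on the circle of radius $j/s$. For (c), the left inequality is Cauchy–Schwarz. Polarization bounds each of the $p^s$ entries of $P$ by $s^s/s!\le e^s$ times the supremum, which gives the right inequality. $\square$

**Lemma D2.** *For $Q\ge1$, we have $\|\Pi_sf\|\le C^Q\|f\|_2$. If $f(t)$ depends only on $\omega^Tt$, then $\Pi_sf$ is a multiple of $\omega^{\otimes s}$.*

*Proof.* The projection of $f$ is bounded by $\sqrt2\|f\|_2$ on at least half of the ball. The first claim follows from Lemma D1(a), then (b) along lines through the origin, and then (c).

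The second claim is classical in ridge approximation (see [16]). Let $t$ be uniform on the ball and put $x=\omega^Tt$. The component of $t$ orthogonal to $\omega$ is $\sqrt{1-x^2}$ times an independent symmetric vector. Thus, for each polynomial $P$ of degree at most $Q$, the conditional mean $E\{P(t)\mid x\}$ is a polynomial in $x$ of degree at most $Q$. The residual of $f$ after projection onto such polynomials in $x$ is therefore orthogonal to every $P$. So the full projection of $f$ is a polynomial in $\omega^Tt$. $\square$
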